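# The component-count posterior diverges for a simple reason

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts who want to count the subpopulations in a data set often fit a finite mixture model with a prior on the number of components. Cai, Campbell, and Broderick (2021) showed that when the component family is misspecified, the posterior probability of every fixed count tends to zero almost surely. We give a short proof of their theorem. The key observation is that when mixtures converge to an absolutely continuous distribution, a component with non-vanishing weight can have only absolutely continuous limits. A single subsequence argument then replaces their case analysis, their inversion of the mixture map, and their lemma on atomic measures. The proof also shows that their identifiability assumption is unnecessary, so the theorem extends to families such as the beta distributions.

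## 1. Introduction

The components of a mixture model are often read as real groups, such as cell types or ancestral populations, and their number is then a quantity of scientific interest. In a Bayesian *finite mixture model* (FMM), this number has a prior and hence a posterior. With a correct component family, that posterior can recover the true count (Nobile, 1994).

What happens when the family is slightly wrong? Frühwirth-Schnatter (2006, Section 7.1) warned that the count would be overestimated, and Miller and Harrison (2018) expected it to grow without bound. Cai et al. (2021) proved that it does, under conditions that allow Polish observation and parameter spaces and require no compactness. In this paper we prove their theorem by a shorter argument and with one assumption fewer.

We state the result in Section 2, define its terms in Section 3, and prove it in Section 4. Section 5 treats priors that change with the sample size, and Section 6 describes what we owe to earlier work.

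**What becomes simpler.** The heart of the theorem is that mixtures with at most $k$ components cannot converge weakly to the data-generating distribution. Cai et al. (2021, Section 4) show this by following the *mixing measures*, which forces two cases.

- If the mass stays in a compact set of parameters, they truncate and renormalize. They use identifiability to obtain a uniformly continuous inverse of the mixture map, pull back a Cauchy sequence, and bound the number of atoms in its limit by a separate lemma.
- If mass escapes, they find a degenerating component and transfer each of two kinds of degeneracy to the whole mixture.

We take limits of the *component distributions* first and look for parameters only at the end. These limits form a convex combination equal to the data-generating distribution, so none of them can be degenerate. There are no cases and nothing is inverted, and the limit has at most $k$ terms by construction.

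## 2. Main result

Let $\Psi=\{\psi_\theta:\theta\in\Theta\}$ be a family of component distributions. A mixing measure $g=\sum_{j=1}^k p_j\delta_{\theta_j}$ determines the finite mixture $f_g=\sum_{j=1}^k p_j\psi_{\theta_j}$. The FMM draws $g$ from a prior $\Pi$ and models the data $X_{1:N}=(X_1,\dots,X_N)$ as i.i.d. from $f_g$. Write $\Pi(k\mid X_{1:N})$ for the posterior probability that $g$ has exactly $k$ atoms, and $\mathbb G_k$ for the set of mixing measures with at most $k$ atoms.

**Theorem 2.1 (Main result).** *Let $X_1,X_2,\dots$ be i.i.d. with distribution $f_0$, where $f_0$ is not a finite mixture of $\Psi$. Suppose that*

- *(Assumption 3.1) the KL-support of $\Pi$ contains $f_0$, and*
- *(Assumption 3.4) $\Psi$ is continuous and has degenerate limits.*

*Then for every $k\in\mathbb N$,*
$$
\Pi(k\mid X_{1:N})\xrightarrow{N\to\infty}0\qquad f_0\text{-a.s.}
$$
*In fact, $e^{cN}\,\Pi(\mathbb G_k\mid X_{1:N})\to0$ almost surely for some constant $c=c(k)>0$.*

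Theorem 2.1 of Cai et al. (2021) is the first conclusion, under the additional assumption that $\Psi$ is *mixture-identifiable*, meaning that $g\mapsto f_g$ is injective. The next result, proved in Appendix B, shows that dropping this assumption admits new families.

**Proposition 2.2.** *The family $\{\mathrm{Beta}(a,b):(a,b)\in(0,\infty)^2\}$ on $[0,1]$, with Lebesgue base measure, satisfies Assumption 3.4 but is not mixture-identifiable.*

## 3. Setup and assumptions in Theorem 2.1

The setting and definitions are those of Cai et al. (2021, Section 3).

### 3.1. Notation and setup

The observation space $\mathbb X$ and the parameter space $\Theta$ are Polish and carry their Borel $\sigma$-algebras. We write $\Rightarrow$ for weak convergence of probability measures and $d$ for the Lévy–Prokhorov distance, which metrizes it. A single $\sigma$-finite measure $\mu$ dominates every $\psi_\theta$. We use the same symbol for a distribution and its $\mu$-density.

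The prior $\Pi$ is a probability measure on $\mathbb G=\bigcup_k\mathbb G_k$, and the posterior is
$$
\Pi(A\mid X_{1:N})=\frac{\int_A\prod_{n=1}^N f_g(X_n)\,d\Pi(g)}{\int_{\mathbb G}\prod_{n=1}^N f_g(X_n)\,d\Pi(g)}. \tag{1}
$$
As the definition of the component-count posterior presupposes, $f_g(x)$ is jointly measurable and each $\mathbb G_k$ is measurable. The symbols $\mathbb P$ and $\mathbb E$, and the phrase "almost surely", refer to i.i.d. sampling from $f_0$.

### 3.2. Model assumptions

Let $\mathrm{KL}(f_0,f)=\int\log(df_0/df)\,df_0$ if $f_0\ll f$, and let it be $\infty$ otherwise. The first assumption asks the prior to charge good approximations of the truth.

**Assumption 3.1.** $\Pi\{g:\mathrm{KL}(f_0,f_g)<\epsilon\}>0$ for every $\epsilon>0$.

The second says that parameters can escape only if the corresponding components lose mass to infinity or pile it up near a null set.

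**Definition 3.2.** A sequence of distributions $(\psi_i)$ is *$\mu$-wide* if $\limsup_i\phi_i(C)=0$ whenever $C$ is closed, $\mu(C)=0$, and the distributions $\phi_i$ satisfy $d(\phi_i,\psi_i)\to0$.

**Definition 3.3.** $\Psi$ has *degenerate limits* if $(\theta_i)$ is relatively compact in $\Theta$ whenever $(\psi_{\theta_i})$ is both tight and $\mu$-wide.

**Assumption 3.4.** The map $\theta\mapsto\psi_\theta$ is weakly continuous, and $\Psi$ has degenerate limits.

## 4. Proof of Theorem 2.1

Fix $k$. By Assumption 3.1, some $g$ has $\mathrm{KL}(f_0,f_g)<\infty$, so $f_0\ll f_g\ll\mu$. The textbook results used below are stated in Appendix A.

**Step 1: $f_0$ is not a weak limit of mixtures with at most $k$ components.** Suppose that
$$
f_i=\sum_{j=1}^k p_{ij}\,\psi_{\theta_{ij}}\Rightarrow f_0,
$$
where zero weights are allowed. Pass to a subsequence along which, for every $j$, the weights $p_{ij}$ converge to some $p_j$ and satisfy $p_{ij}\ge p_j/2$. Let $J=\{j:p_j>0\}$.

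For $j\in J$ we have $\psi_{\theta_{ij}}\le(2/p_j)f_i$, so $(\psi_{\theta_{ij}})_i$ inherits tightness from the convergent sequence $(f_i)$. By Prokhorov's theorem, along a further subsequence $\psi_{\theta_{ij}}\Rightarrow\nu_j$ for each $j\in J$, where $\nu_j$ is a probability measure. The terms with $j\notin J$ have vanishing mass, so
$$
f_0=\sum_{j\in J}p_j\nu_j. \tag{2}
$$

Fix $j\in J$. Equation (2) shows that $\nu_j\ll f_0\ll\mu$. If $d(\phi_i,\psi_{\theta_{ij}})\to0$, then $\phi_i\Rightarrow\nu_j$, and the Portmanteau theorem gives $\limsup_i\phi_i(C)\le\nu_j(C)=0$ for every closed $\mu$-null set $C$. Thus $(\psi_{\theta_{ij}})_i$ is $\mu$-wide as well as tight. Since $\Psi$ has degenerate limits, a subsequence of $(\theta_{ij})_i$ converges to some $\theta_j\in\Theta$, and continuity gives $\nu_j=\psi_{\theta_j}$. Now (2) exhibits $f_0$ as a finite mixture of $\Psi$, a contradiction.

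Because the weak topology is metrizable, Step 1 yields a weak neighborhood of $f_0$ that contains no $f_g$ with $g\in\mathbb G_k$. Divergence now follows at once from the consistency theorem of Schwartz (1965), which Cai et al. (2021) cite for this purpose. To keep the proof self-contained and to obtain the rate, we write out Schwartz's argument.

**Step 2: the posterior leaves $\mathbb G_k$.** By the definition of the weak topology, there are $\delta>0$ and a finite set $H$ of continuous functions $h:\mathbb X\to[0,1]$ such that
$$
\max_{h\in H}\Big|\int h\,df_g-\int h\,df_0\Big|\ge2\delta\qquad\text{for all }g\in\mathbb G_k. \tag{3}
$$
Set $c=\delta^2/2$ and define
$$
R_N(g)=\prod_{n=1}^N\frac{f_g(X_n)}{f_0(X_n)},\qquad
E_N=\Big\{\max_{h\in H}\Big|\frac1N\sum_{n=1}^Nh(X_n)-\int h\,df_0\Big|<\delta\Big\}.
$$

Let $g\in\mathbb G_k$ and let $h$ attain the maximum in (3). On $E_N$, the sample mean of $h$ differs from $\int h\,df_g$ by more than $\delta$. A change of measure and Hoeffding's inequality give
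$$
\mathbb E\big[\mathbf 1_{E_N}R_N(g)\big]\le f_g^{\otimes N}(E_N)\le2e^{-4cN}. \tag{4}
$$
Hence $\sum_N e^{2cN}\mathbf 1_{E_N}\int_{\mathbb G_k}R_N\,d\Pi$ has finite expectation, so its terms tend to zero almost surely. By the strong law of large numbers, almost surely $E_N$ occurs for all large $N$. Therefore
$$
e^{2cN}\int_{\mathbb G_k}R_N\,d\Pi\longrightarrow0\qquad\text{a.s.} \tag{5}
$$

Next, for each $g$ with $\mathrm{KL}(f_0,f_g)<c$, the strong law gives $N^{-1}\log R_N(g)\to-\mathrm{KL}(f_0,f_g)$, and so $e^{cN}R_N(g)\to\infty$, almost surely. By Fubini's theorem, almost surely this divergence holds for $\Pi$-almost every such $g$. These $g$ have positive prior mass by Assumption 3.1, so Fatou's lemma gives
$$
e^{cN}\int_{\mathbb G}R_N\,d\Pi\longrightarrow\infty\qquad\text{a.s.} \tag{6}
$$

The integrals in (5) and (6) are almost surely finite because $\mathbb E R_N(g)\le1$. Dividing (5) by (6) and using (1), we obtain $e^{cN}\,\Pi(\mathbb G_k\mid X_{1:N})\to0$ almost surely. Since $\Pi(k\mid X_{1:N})\le\Pi(\mathbb G_k\mid X_{1:N})$, the proof is complete. $\square$

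## 5. Extension to priors that depend on $N$

Cai et al. (2021, Corollary 5.2) also obtain divergence in probability for a sequence of priors. The bound (4) does not involve the prior, so identifiability can be dropped in this setting too.

**Corollary 5.1.** *In Theorem 2.1, replace $\Pi$ by nonrandom priors $\Pi_N$, and replace Assumption 3.1 by*
$$
\liminf_{N\to\infty}\Pi_N\{g:\mathrm{KL}(f_0,f_g)<\epsilon\}>0\qquad\text{for every }\epsilon>0.
$$
*Then $\Pi_N(\mathbb G_k\mid X_{1:N})\to0$ in probability for every $k$.*

*Proof.* Step 1 and the derivation of (5) apply unchanged with $\Pi_N$ in place of $\Pi$. Fix $\epsilon>0$ and let $B=\{g:\mathrm{KL}(f_0,f_g)<\epsilon\}$. For large $N$, put $Y_N=-\log\int R_N\,d\Pi_N(\cdot\mid B)$. Jensen's inequality gives $\mathbb EY_N\le N\epsilon$, and $\mathbb EY_N^-\le\mathbb Ee^{-Y_N}\le1$. So $\mathbb EY_N^+\le N\epsilon+1$, and Markov's inequality gives $\limsup_N\mathbb P(Y_N>cN)\le\epsilon/c$. When $Y_N\le cN$,
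$$
\Pi_N(\mathbb G_k\mid X_{1:N})\le\frac{e^{cN}}{\Pi_N(B)}\int_{\mathbb G_k}R_N\,d\Pi_N,
$$
and the right side tends to zero almost surely by (5). Let $\epsilon\downarrow0$. $\square$

## 6. Related work

The closest work is Cai et al. (2021). The divergence theorem and Definitions 3.2 and 3.3 are theirs, as is the plan of combining weak consistency with a separation of $f_0$ from the $k$-component mixtures. Their second case also uses, in contrapositive form, the passage of tightness from a mixture to a component, and it applies the Portmanteau theorem to the whole mixture. Our contribution is to apply these tools to the limit of each component through (2), which makes the rest of their separation argument unnecessary. Cai et al. (2020) carry the original technique over to power posteriors. We know of no earlier simplification of the proof.

Extracting convergent weights and discarding those that vanish is a standard compactness device for finite mixtures. A recent instance, for mixing measures under a moment bound, appears in Appendix C.2 of arXiv:2612.34252. Step 2 is the classical argument of Schwartz (1965), in the form found in Ghosh and Ramamoorthi (2003, Section 4.4). The Jensen–Markov bound in Section 5 is also standard; see Ghosal and van der Vaart (2017, Chapter 6).

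Theorem 2.1 can be read as saying that the posterior does not underestimate a mixture order that happens to be infinite. Related results on underestimation, under different conditions, are due to Leroux (1992) for penalized likelihood and to Chambaz and Rousseau (2008), who give exponential bounds for Bayesian order estimators. The non-identifiability of beta mixtures is known; see Ahmad and Al-Hussaini (1982) and Nguyen and Gupta (2026).

## 7. Discussion

The proof uses Assumption 3.4 only to conclude that a weak limit of members of $\Psi$ belongs to $\Psi$ whenever it is dominated by $\mu$. That property makes no reference to a parametrization, and it could replace Assumption 3.4 in the theorem. Identifiability remains important for interpreting a component count, but the count diverges with or without it. Like the original argument, ours obtains the separation by compactness, so it does not say how $c(k)$ decays with $k$ or how fast the posterior count grows with $N$.

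## Appendix A. Background

Besides elementary integration theory and the strong law of large numbers, we use the following facts. For those on weak convergence, see Billingsley (1999, Chapter 1).

Let $\mathbb X$ be Polish. The weak topology on its probability measures is metrized by $d$. A neighborhood base at $f_0$ is given by the sets $\{f:\max_{h\in H}|\int h\,df-\int h\,df_0|<\epsilon\}$, where $\epsilon>0$ and $H$ is a finite set of continuous functions from $\mathbb X$ to $[0,1]$. A sequence of probability measures $(\phi_i)$ is *tight* if for each $\epsilon>0$ some compact $K$ satisfies $\sup_i\phi_i(\mathbb X\setminus K)\le\epsilon$.

**Theorem A.1 (Portmanteau).** *If $\phi_i\Rightarrow\phi$ and $C$ is closed, then $\limsup_i\phi_i(C)\le\phi(C)$.*

**Theorem A.2 (Prokhorov).** *On a Polish space, every weakly convergent sequence of probability measures is tight, and every tight sequence has a subsequence that converges weakly to a probability measure.*

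**Theorem A.3 (Hoeffding, 1963).** *If $Z_1,\dots,Z_N$ are i.i.d. with values in $[0,1]$, then their average differs from its mean by at least $\delta>0$ with probability at most $2e^{-2N\delta^2}$.*

## Appendix B. Proof of Proposition 2.2

Identifiability fails because $\mathrm{Beta}(1,1)=\frac12\mathrm{Beta}(2,1)+\frac12\mathrm{Beta}(1,2)$. The density at each point of $(0,1)$ is continuous in $(a,b)$, so the family is continuous by Scheffé's lemma.

To check degenerate limits, use the coordinates $m=a/(a+b)\in(0,1)$ and $s=a+b\in(0,\infty)$. For $Z\sim\mathrm{Beta}(a,b)$,
$$
\operatorname{Var}Z=\frac{m(1-m)}{s+1},\qquad \mathrm E[Z(1-Z)]=\frac{m(1-m)\,s}{s+1}.
$$
Suppose $(\theta_i)$ is not relatively compact. Then along a subsequence, $(m_i,s_i)$ converges to a boundary point of $[0,1]\times[0,\infty]$ and $\psi_{\theta_i}$ converges weakly to some $\nu$. At least one of the two displayed quantities tends to zero, so $\nu$ is a point mass or is carried by $\{0,1\}$. Either way, $\nu(C)=1$ for a finite set $C$.

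Take $\phi_i=\nu$ along the subsequence and $\phi_i=\psi_{\theta_i}$ elsewhere. Then $d(\phi_i,\psi_{\theta_i})\to0$ and $\limsup_i\phi_i(C)=1$, so $(\psi_{\theta_i})$ is not $\mu$-wide. $\square$
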